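# Inevitable decisions in cooperative hypernetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the model of collective decision-making on cooperative hypernetworks proposed by Fontan and Zhang, with identical sigmoidal nonlinearities and a common ratio $\alpha$ between three-agent and pairwise influence. That model is known to be bistable on an interval of the social effort parameter. We determine how far the resulting dependence on initial opinions is guaranteed to extend. We construct hypernetworks in which almost every initial condition, including almost every unanimously negative one, leads to the same positive decision. For real-analytic nonlinearities, three scalar conditions are necessary and sufficient for such a hypernetwork to exist, with or without full symmetry of the three-agent interactions. For the hyperbolic tangent, the corresponding efforts form an explicit open interval, which begins where the deadlock loses stability and is unbounded exactly when $\alpha\ge1$.

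## I. Introduction

Interactions among three or more agents can change the collective behavior of a networked system qualitatively (see [1] for a review). The effect most often reported is the creation of additional stable states. Examples include multistability in contagion models [2] and opinion disparity between communities [3].

In this work, we ask whether higher-order interactions can also remove stable states, to the point that a community has only one possible outcome. We consider decision-making systems with saturated nonlinearities, which were studied on graphs in [4], [5] and extended to hypernetworks by Fontan and Zhang [6]. On a graph the dynamics is odd, so each decision has an equally attractive opposite. In [6] it is shown that three-agent interactions (2-interactions) break this symmetry and unfold the pitchfork bifurcation. Under a proportional influence assumption, the deadlock and a positive decision are both stable when the social effort $\pi$ lies in an interval $(\pi_1^\ast,\pi_1)$, which does not depend on the hypernetwork. At $\pi_1$ the deadlock passes its stability to a negative decision. The resulting diagram suggests that the outcome continues to depend on the initial opinions for larger $\pi$.

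We show that this can fail, and we determine exactly when. Call a nontrivial equilibrium an *inevitable decision* if it attracts almost every initial condition. Assuming proportional influence with ratio $\alpha>0$ and identical real-analytic nonlinearities, we characterize the efforts at which some hypernetwork has an inevitable decision (Theorems 1–3). For the hyperbolic tangent they form an explicit interval $(\pi_1,\Pi)$, with $\Pi=\infty$ if and only if $\alpha\ge1$ (Theorem 4). For $\pi\ge\Pi$, every hypernetwork has two stable decisions. Thus the right endpoint of the bistability interval of [6] cannot be improved, and for $\alpha\geq1$ no larger effort guarantees a second attractor. In the class of hypernetworks of [6], four agents suffice. We also solve the harder case of fully symmetric 2-interactions, with its own value of $\Pi$, using a much larger construction.

The mechanism is an instability of the negative decision in directions transverse to consensus. This cannot occur in monotone networks, where heterogeneous modes never destabilize first [7]. Our four-agent example uses the familiar doubling of a system with increasing and decreasing terms [8]. The fully symmetric example uses spatial coupling, which removes metastable states in coding theory and in mean-field spin chains [9], [10]. In particular, we adapt the shift argument of Yedla, Jian, Nguyen and Pfister [11]. In that literature the preferred phase is seeded by a boundary condition or an external field [12]. The present model has neither, so the hypernetwork must produce its own seed. It must also do so without monotonicity, which the proof in [11] uses.

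Section II collects the preliminaries and Section III recalls the model. Section IV contains the results and their proofs. Section V gives examples, and Section VI concludes.

## II. Notation and Technical Preliminaries

### A. Notation

The vector of ones is $\mathbf 1$. "Almost every" refers to Lebesgue measure. An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part. We write $\Sigma=\{(s,s):s\le0\}\subset\mathbb R^2$.

### B. Dynamical systems

Besides the Poincaré–Bendixson theorem and center manifold reduction [13], we use three facts about smooth complete flows.

**(F1)** The initial conditions whose solutions converge to a linearly unstable equilibrium form a null set, even if such equilibria are not isolated ([14], applied to the time-one map).

**(F2)** If $E$ is real-analytic and $M(x)$ is continuous and positive definite, every bounded solution of $\dot x=-M(x)\nabla E(x)$ converges to a single equilibrium [15].

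**(F3)** The $\omega$-limit set of a bounded solution is compact, invariant and internally chain transitive [16]. If it properly contains a hyperbolic equilibrium, it contains another point of the stable manifold of that equilibrium (the Butler–McGehee lemma [17]).

### C. Hypernetworks

A cooperative hypernetwork on $n$ agents consists of a nonnegative, symmetric, irreducible matrix $A^{(2)}$ with zero diagonal, and a nonnegative tensor $A^{(3)}$. The entries $a^{(3)}_{ijk}=a^{(3)}_{ikj}$ vanish unless $i,j,k$ are distinct. This is the setting of [6]. We call the hypernetwork *fully symmetric* if $a^{(3)}_{ijk}$ is invariant under all permutations of its indices.

## III. Decision-making in hypernetworks with proportional influence

The opinions $x_i\in\mathbb R$ evolve according to [6]
$$
\dot x_i=-\delta_ix_i+\pi\sum_j a^{(2)}_{ij}\psi(x_j)+\pi\sum_{j,k}a^{(3)}_{ijk}\psi(x_j)\psi(x_k),\tag{1}
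$$
where $\pi>0$ and $\delta_i=\sum_ja^{(2)}_{ij}+\sum_{j,k}a^{(3)}_{ijk}$. The following assumptions hold throughout. Apart from analyticity, they are those of [6, Thm 2].

**Assumption 1 (Nonlinearity).** The function $\psi$ is real-analytic, odd and strictly concave on $(0,\infty)$, with $\psi'>0$, $\psi'(0)=1$ and $\psi(+\infty)=1$.

**Assumption 2 (Proportional influence).** For a fixed $\alpha>0$ and all $i$, $\sum_{j,k}a^{(3)}_{ijk}=\alpha\sum_ja^{(2)}_{ij}$.

Let $\mathcal H_2$ be the class of all hypernetworks, of any size, satisfying Assumption 2. Let $\mathcal H_1\subset\mathcal H_2$ consist of the fully symmetric ones. Put
$$
W=A^{(2)},\quad T=A^{(3)}/\alpha,\quad a=\frac{\pi}{1+\alpha},\quad b=\alpha a,\quad y_i=\psi(x_i),\quad \ell=\psi^{-1}.
$$
After a constant rescaling of time, (1) reads
$$
\dot x_i=-d_ix_i+a\sum_jW_{ij}y_j+b\sum_{j,k}T_{ijk}y_jy_k,\qquad d_i=\sum_jW_{ij}=\sum_{j,k}T_{ijk}.\tag{2}
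$$
The flow is complete, solutions are bounded in forward time, and all equilibria lie in $[-\pi,\pi]^n$. The origin is asymptotically stable for $\pi<\pi_1=1+\alpha$, that is, for $a<1$, and is linearly unstable for $a>1$ [6, Lemma 1].

Let $a>1$. The function $\varphi(y)=ay-\ell(y)$ is strictly concave on $(0,1)$ and has a unique zero $c$ there. Define $f=\sqrt{\varphi/b}$ on $[0,c]$. Since $\ell(y)/y+by$ increases from $1$ to $\infty$, there is a unique $r\in(0,c)$ with
$$
\ell(r)=ar-br^2 .\tag{3}
$$
We have $f(y)>y$ on $(0,r)$ and $f(y)<y$ on $(r,c]$. The *negative decision* $x^-=-\ell(r)\mathbf 1$ is an equilibrium on every hypernetwork.

## IV. Existence of inevitable decisions

Fix $\nu\in\{1,2\}$. We show that some hypernetwork in $\mathcal H_\nu$ has an inevitable decision at effort $\pi$ if and only if the following conditions hold.

- **(C1)** $a>1$, and $\ell(y)=ay+by^2$ has exactly one solution $\rho\in(0,1)$.
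- **(C2)** $\ell'(r)<a+\nu br$.
- **(C3)** There are no $0<q<p<1$ with $\varphi(p)=bq^2$ and $\varphi(q)=bp^2$.

Condition (C3) says that $f$ has no orbit of period two. Under (C1), the *positive decision* is $x^+=\ell(\rho)\mathbf 1$, and $c<\rho<\psi(\pi)$. By uniqueness, $r$, $c$ and $\rho$ are continuous on the set of efforts satisfying (C1).

### A. Necessary conditions

We first describe the dynamics in the positive orthant (Lemma 1), and then show that the failure of any one condition creates a competing outcome (Theorem 1). Let $g(\varepsilon)=-\varepsilon+a\psi(\varepsilon)+b\psi(\varepsilon)^2$.

**Lemma 1.** Consider (2) with arbitrary nonnegative $W,T$ having common row sums $d_i>0$. If $0<\varepsilon'<\varepsilon''$ and $g(\varepsilon')\ge0\ge g(\varepsilon'')$, then $[\varepsilon',\varepsilon'']^n$ is forward invariant. Under (C1), $x^+$ is asymptotically stable and attracts the open positive orthant.

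*Proof.* In the positive orthant, $\dot x_i\ge d_ig(x_i)$ at a smallest coordinate and $\dot x_i\le d_ig(x_i)$ at a largest one. This gives the invariance. Under (C1), $g$ is positive on $(0,\ell(\rho))$ and negative beyond. Hence $\min\{\ell(\rho),\min_ix_i\}$ increases to $\ell(\rho)$, and $\max\{\ell(\rho),\max_ix_i\}$ decreases to it. ∎

**Theorem 1.** If one of (C1)–(C3) fails at $\pi$, then no hypernetwork in $\mathcal H_\nu$ has an inevitable decision at $\pi$. If $a>1$ and (C2) fails, then $x^-$ is asymptotically stable on every hypernetwork in $\mathcal H_\nu$.

*Proof.* Let $D=\operatorname{diag}(d_i)$. If $a<1$, the origin attracts an open set. If $a=1$, its Jacobian $W-D$ is negative semidefinite with kernel $\operatorname{span}(\mathbf 1)$. The equation on the center manifold is $\dot\xi=(b\sum_id_i/n)\xi^2+O(\xi^3)$. The origin is therefore a saddle-node, and it again attracts an open set.

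Let $a>1$. For small $\varepsilon_0>0$, the cube $[\varepsilon_0,\pi]^n$ is forward invariant. If $g$ has two positive zeros $\varepsilon_1<\varepsilon_2$, then $[\varepsilon_0,\varepsilon_1]^n$ and $[\varepsilon_2,\pi]^n$ are forward invariant. If $(q,p)$ violates (C3), then $[-\ell(p),-\ell(q)]^n$ is forward invariant, because on this cube
$$
-\ell(p)=-ap+bq^2\le x_i+\dot x_i/d_i\le-aq+bp^2=-\ell(q).
$$
In either case there are two disjoint invariant cubes of positive volume, which excludes an inevitable decision.

Finally, suppose that $\ell'(r)\ge a+\nu br$. The Jacobian at $x^-$ is a positive multiple of
$$
J=-\ell'(r)D+aW-2brQ,\qquad Q_{ij}=\sum_kT_{ijk}.
$$
If $\nu=1$, then $J$ is symmetric. We have $\xi^TW\xi\le\xi^TD\xi$, strictly unless $\xi$ is constant. Also,
$$
3\xi^TD\xi+6\xi^TQ\xi=\sum_{i,j,k}T_{ijk}(\xi_i+\xi_j+\xi_k)^2\ge0,
$$
strictly if $\xi\neq0$ is constant. Hence $J$ is negative definite.

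If $\nu=2$, suppose that $J\xi=\mu\xi$ with $\xi\ne0$ and $\operatorname{Re}\mu\ge0$. At an index maximizing $|\xi_i|$, the triangle inequality gives $|\mu+\ell'(r)d_i|\le(a+2br)d_i$. Equality must hold, so $\mu=0$ and $\xi_j=\xi_i$ whenever $W_{ij}>0$. By irreducibility $\xi$ is constant. This gives $\ell'(r)=a-2br$, a contradiction.

In both cases $x^-$ is asymptotically stable, and it lies outside the invariant cube $[\varepsilon_0,\pi]^n$. ∎

### B. A hypernetwork with four agents

In this subsection and the next, $I$ is a compact set of efforts satisfying (C1)–(C3). Both constructions rest on the planar system
$$
\begin{aligned}
\dot x_1&=-x_1+a\big((1-\kappa)y_1+\kappa y_2\big)+by_2^2,\\
\dot x_2&=-x_2+a\big((1-\kappa)y_2+\kappa y_1\big)+by_1^2.
\end{aligned}\tag{4}
$$
Its analysis needs (C2) only for $\nu=2$, which is the weaker version.

**Lemma 2.** For all sufficiently small $\kappa\ge0$ and all $\pi\in I$, every solution of (4) starting outside $\Sigma$ converges to $x^+$.

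*Proof.* Let $\kappa=0$. We claim that the only equilibria are $0$ and $x^\pm$. If one coordinate of an equilibrium vanishes, so does the other. Lemma 1 covers two positive coordinates, and (C3) covers two negative ones.

Suppose that $y_1=-q<0<y_2=p$. Then $\varphi(p)=-bq^2<0$ and $\varphi(q)=bp^2$, so $f(q)=p>c$. Let $q_0$ be the first point at which $f=c$. Since $f(q_0)>q_0$, we have $q_0<r$. The map $f\circ f$ is continuous on $[0,q_0]$, exceeds the identity just to the right of $0$, and vanishes at $q_0$. It therefore has a fixed point in $(0,r)$, contradicting (C3). This proves the claim.

The points $0$ and $x^\pm$ are equilibria for every $\kappa$. For small $\kappa$ the origin is a hyperbolic source. The eigenvalues at $x^-$, along and across the diagonal, are
$$
\frac{a-2br}{\ell'(r)}-1\qquad\text{and}\qquad\frac{a(1-2\kappa)+2br}{\ell'(r)}-1.\tag{5}
$$
The first is negative because $\ell'(r)>\ell(r)/r=a-br$. The second is positive for small $\kappa$ by (C2).

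No other equilibrium exists for small $\kappa$, uniformly on $I$. Otherwise a sequence of them, with $\kappa\to0$, would accumulate at $0$, $x^-$ or $x^+$. The implicit function theorem excludes the first two cases, and Lemma 1 excludes the third.

The diagonal is invariant and contains all equilibria, so there are no periodic orbits. Solutions on its positive half converge to $x^+$. Let $\Omega$ be the $\omega$-limit set of a solution off the diagonal. By the Poincaré–Bendixson theorem, $\Omega$ contains an equilibrium, and it cannot contain the source $0$.

The stable manifold of $x^-$ is $\Sigma\setminus\{0\}$, so $\Omega\ne\{x^-\}$. If $x^-\in\Omega$, then by (F3) $\Omega$ contains another point of $\Sigma\setminus\{0\}$. The backward orbit of that point is unbounded or tends to $0$, which is impossible. Hence $x^+\in\Omega$, and Lemma 1 gives convergence. ∎

**Theorem 2.** Let (C1)–(C3) hold with $\nu=2$ on a compact set $I$. There is a hypernetwork in $\mathcal H_2$ with four agents on which $x^+$ is inevitable for every $\pi\in I$.

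*Proof.* Take two pairs of agents $\{1,1'\}$ and $\{2,2'\}$, and a small $\kappa>0$. The edge inside each pair has weight $1-\kappa$, and the other four edges have weight $\kappa/2$. Set $T_{ijk}=1/2$ when $\{j,k\}$ is the pair not containing $i$, and $T_{ijk}=0$ otherwise. Then $d_i=1$ and
$$
\tfrac{d}{dt}(x_1-x_{1'})=-(x_1-x_{1'})-a(1-\kappa)(y_1-y_{1'}),
$$
with the same identity for the second pair. Every $\omega$-limit set $\Omega$ therefore lies in the plane $x_1=x_{1'}$, $x_2=x_{2'}$, on which the dynamics is (4).

If $\Omega\not\subset\Sigma$, then $x^+\in\Omega$ by Lemma 2, and the solution converges to $x^+$. Otherwise $\Omega$ lies in the segment from $0$ to $x^-$. The interior of this segment is a single orbit, so chain transitivity forces $\Omega$ to be an endpoint. Both endpoints are linearly unstable, and (F1) applies. ∎

### C. Fully symmetric hypernetworks

The preceding example uses one-way 2-interactions. To avoid them, we combine three modules in a loop.

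1. A *core* is unstable near any nonpositive consensus, and is positive when its input is close to $\rho$ (Lemma 4).
2. A *detector* reads the core and outputs a value close to $\rho$, unless the core is near a nonpositive consensus (Lemma 5).
3. An *amplifier* spreads that value to enough agents to serve as the input of the core (Lemma 6).

It is convenient to allow repeated indices at first. A *template* is a pair of nonnegative, fully symmetric arrays $W,T$ with common row sums $d_i>0$ and with $W$ irreducible. We specify it through the polynomials
$$
P(y)=\tfrac12\sum W_{ij}y_iy_j,\qquad R(y)=\tfrac13\sum T_{ijk}y_iy_jy_k,
$$
so that $d_i=\partial_iP(\mathbf 1)=\partial_iR(\mathbf 1)$. With $\Phi(y)=\int_0^y\ell$, system (2) becomes
$$
\dot x_i=-\partial_iE(y),\qquad E(y)=\sum_id_i\Phi(y_i)-aP(y)-bR(y).\tag{6}
$$
The Jacobian is $-\nabla^2E(y)\operatorname{diag}(\psi'(x_i))$. An equilibrium is thus linearly unstable whenever $\nabla^2E$ has a negative direction.

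**Lemma 3.** Suppose that, for every $\pi\in I$, all equilibria of a template other than $x^+$ are linearly unstable. Then there is a hypernetwork in $\mathcal H_1$ on which $x^+$ is inevitable for every $\pi\in I$.

*Proof.* Replace each agent $i$ by copies $(i,s)$, $1\le s\le N$, where $N>1+2\max I$. Give the edge $\{(i,s),(j,s')\}$ weight $W_{ij}/(N-1)$ when $s\ne s'$. Give the triple $\{(i,s),(j,s'),(k,s'')\}$ weight $T_{ijk}/((N-1)(N-2))$ when $s,s',s''$ are distinct. All other weights are zero. Row sums are preserved, and the graph is connected because $N\ge3$. This defines a member of $\mathcal H_1$.

Subtracting the equilibrium equations of $(i,s)$ and $(i,s')$ gives
$$
\max_i|x_{i,s}-x_{i,s'}|\le\frac{a+2b}{N-1}\max_i|x_{i,s}-x_{i,s'}|.
$$
Since $a+2b\le2\pi$, all copies of an agent agree at equilibrium. The subspace on which they agree is invariant and carries the dynamics of the template. Hence every equilibrium other than $x^+$ is linearly unstable. By (6), fact (F2) applies to $E(\psi(x))$ with $M=\operatorname{diag}(1/\psi'(x_i))$. So all solutions converge, and (F1) completes the proof. ∎

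Each module below has *nominal equations* of the form $\ell(y_i)=F_i(y)$. We say that they hold *within $\epsilon$* if the two sides of each equation differ by at most $\epsilon$. All constants are uniform over $\pi\in I$.

**The core.** Let $B,w\ge2$ be integers, and put $K=Bw$ and $\theta=1-1/(2K)$. Then $1/2\le\theta^k\le1$ for $0\le k\le K$. The core has variables $y_{s,m}$ with $s\in\{1,2,3\}$ and $1\le m\le K$. It has an input $u$, and we set $y_{s,m}=u$ for $m\le0$. Define
$$
z_{s,k}=\frac1w\sum_{m=k-w+1}^ky_{s,m},\qquad
P_C=\frac12\sum_{k=1}^K\theta^k\sum_sz_{s,k}^2,\qquad
R_C=\sum_{k=1}^K\theta^kz_{1,k}z_{2,k}z_{3,k}.
$$
Each core agent has the same row sum in $P_C$ and in $R_C$. Put
$$
H(z)=\tfrac a2|z|^2+bz_1z_2z_3,\qquad U(y)=\Phi(y)-\tfrac a2y^2-\tfrac b3y^3.
$$
Up to a term independent of the core variables, the energy of the core is
$$
E_C=\sum_{k=1}^K\theta^ke_k,\qquad e_k=\frac1w\sum_s\sum_{m=k-w+1}^k\Phi(y_{s,m})-H(z_k)-3U(\rho).
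$$
The nominal equations express $\nabla E_C=0$. They say that $\ell(y_{s,m})$ is a weighted average of $\partial_sH(z_k)$ over $m\le k\le\min\{m+w-1,K\}$.

**Lemma 4.** There are $B$, $w$, $\epsilon>0$ and a vector $\xi$ with the following property. Let $u$ and all core variables have modulus at most $\psi(\max I)$, and let the nominal equations hold within $\epsilon$.

(i) If all core variables are within $\epsilon$ of one nonpositive number, then $\xi^T\nabla^2E_C\,\xi\le-\epsilon$.

(ii) If $|u-\rho|\le\epsilon$, then all core variables are at least $\epsilon$.

*Proof.* For fixed $B,w$, compactness reduces the claims to two statements about exact solutions. The first is that $\xi^T\nabla^2E_C\,\xi<0$ at every constant nonpositive solution. The second is that every solution with $u=\rho$ is positive.

(i) By the equation at $m=K$, a constant nonpositive solution equals $-v$ with $v\in\{0,r\}$. Take $(\xi_{1,m},\xi_{2,m},\xi_{3,m})=(1,-1,0)$ for $1\le m\le K$. For $k\ge w$, the second derivative of $e_k$ along $\xi$ is
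$$
2\big(\ell'(v)-a-bv\big)\le-\gamma .
$$
Here $\gamma>0$ exists because $a>1$ and (C2) holds with $\nu=1$. For $k<w$, that derivative is at most a constant $C_1>0$ independent of $B,w,u$. Thus
$$
\xi^T\nabla^2E_C\,\xi\le w\big(C_1-\gamma(B-1)/2\big).
$$
Fix $B$ so that the right side is negative for every $w$.

(ii) Let $u=\rho$. By (C1), $U$ decreases strictly on $[0,\rho]$ and increases on $[\rho,1)$. Jensen's inequality and $z_1z_2z_3\le\frac13\sum_s|z_s|^3$ give
$$
e_k\ge\sum_s\big(U(|z_{s,k}|)-U(\rho)\big)\ge0.\tag{7}
$$
Consider the shifted state $y'_{s,m}=y_{s,m-1}$, which has the same input. Since $e_k(y')=e_{k-1}(y)$, $e_0=0$ and $e_K\ge0$, we have $E_C(y')\le\theta E_C(y)$.

On the other hand, the shift changes each $z_{s,k}$ by at most $2/w$. Using $\nabla E_C(y)=0$, the convexity of $\Phi$, and a bound for $\nabla^2H$ on $[-1,1]^3$, we get
$$
E_C(y')\ge E_C(y)-C_2K/w^2,
$$
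with $C_2$ independent of $w$. The two inequalities give $E_C(y)\le2C_2B^2$.

Suppose that some $z_{s,k}\le0$. This sequence starts at $z_{s,0}=\rho$ and has steps of size at most $2/w$. At least $\lfloor\rho w/4\rfloor$ of its terms therefore lie in $[0,\rho/2]$. By (7),
$$
E_C(y)\ge\tfrac12\lfloor\rho w/4\rfloor\big(U(\rho/2)-U(\rho)\big).
$$
This is a contradiction for large $w$. Hence all $z_{s,k}$ are positive, and by the nominal equations so are all $y_{s,m}$. ∎

Lemma 4 remains true when $\epsilon$ is decreased. We fix $\epsilon<\min\{\rho/2,\rho-c\}$ on $I$.

**The detector.** A *circuit* is a finite ordered list of agents, one of which is its output. The nominal equation of agent $j$ has the form
$$
\ell(y_j)=\sum_{i,k}\lambda^j_{ik}\,(ay_i+by_k^2),\qquad\lambda^j_{ik}\ge0,\quad\sum_{i,k}\lambda^j_{ik}=1,\tag{8}
$$
where $i,k$ range over inputs and earlier agents. The coefficients $\lambda^j_{ik}$ do not depend on $\pi$.

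**Lemma 5.** There is a circuit with $3K$ inputs in $[-1,1]$ such that the following hold whenever (8) is satisfied within a sufficiently small tolerance.

(i) Unless all inputs are within $\epsilon$ of one nonpositive number, the output is within $\epsilon$ of $\rho$.

(ii) If all inputs are at least $\epsilon$, every agent of the circuit is positive.

*Proof.* We first build a gate with two inputs $v,v'$. Set $x_{1,0}=av+bv'^2$ and $x_{2,0}=av'+bv^2$. Then apply Euler's method to (4), with $\kappa=0$ and step $\tau\in(0,1)$:
$$
x_{1,t+1}=(1-\tau)x_{1,t}+\tau\,(ay_{1,t}+by_{2,t}^2),
$$
and symmetrically for $x_{2,t+1}$. Expanding the terms $(1-\tau)x_{s,t}$ recursively puts these equations in the form (8).

If $(v,v')\notin\Sigma$, then $(x_{1,0},x_{2,0})\notin\Sigma$. Indeed, $x_{1,0}=x_{2,0}$ requires $v=v'>0$ or $v+v'=a/b$, and in both cases $x_{1,0}+x_{2,0}>0$.

By Lemmas 1 and 2, the solution of (4) from that point enters the open set $\max_s|y_s-\rho|<\epsilon/4$ and stays there. By compactness, one time works for all $\pi\in I$ and all $(v,v')$ at sup-distance at least $\epsilon$ from $\Sigma$. Euler's method converges uniformly up to that time. For small $\tau$ we thus obtain a gate whose output is within $\epsilon/2$ of $\rho$ on all such inputs.

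Apply a gate to each pair of inputs of the circuit. In case (i), the pair formed by a smallest and a largest input is at distance at least $\epsilon$ from $\Sigma$. Its gate therefore outputs a value within $\epsilon/2$ of $\rho$. Now merge the outputs two at a time, using further copies of the gate. Any pair containing a value within $\epsilon/2$ of $\rho$ is at distance at least $\epsilon$ from $\Sigma$. Hence the final output is within $\epsilon/2$ of $\rho$.

In case (ii), induction in (8) bounds all agents below by a positive constant. Finally, the circuit is finite and $\psi$ is Lipschitz, so small errors in (8) change all values by uniformly small amounts. ∎

**The amplifier.** This module has variables $y_1,\dots,y_L$ and an input $v$. We set $y_m=v$ for every other integer $m$. Given an integer $k_0\ge1$, put $n_0=2k_0+1$ and
$$
P_A=\frac1{2n_0}\sum y_my_{m'},\qquad R_A=\frac13\sum_{m=1}^Ly_m^3.
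$$
The first sum runs over ordered pairs with $|m-m'|\le k_0$ and at least one index in $[1,L]$. The nominal equations are
$$
\ell(y_m)=a(\mathcal Ay)_m+by_m^2,\qquad(\mathcal Ay)_m=\frac1{n_0}\sum_{|k|\le k_0}y_{m+k},\qquad1\le m\le L.\tag{9}
$$

**Lemma 6.** There are $k_0$ and $\epsilon_1>0$, independent of $L$, with the following property. If $|v-\rho|\le\epsilon$ and (9) holds within $\epsilon_1$, then $|y_m-\rho|\le\epsilon$ for all $m$.

*Proof.* Let $\beta=\min\{\alpha,1/2\}\le b$. Choose $k_0$ and $\epsilon_1$ so that, on $I$,
$$
\epsilon_1+a/n_0<\beta c^2/4.\tag{10}
$$
The function $\Theta(y)=\ell(y)-\beta y^2+\epsilon_1$ is increasing, and $\Theta(y_m)\ge a(\mathcal Ay)_m$ for $1\le m\le L$.

Suppose that $y_*=\min_my_m<c$. Define the running minimum $\underline y_m=\min\{c,\min_{j\le m}y_j\}$ and its decrements $\mu_m=\underline y_{m-1}-\underline y_m\ge0$, which sum to $c-y_*$. Since $v>c$, a positive $\mu_m$ requires $1\le m\le L$ and $\underline y_m=y_m$. As $y\ge\underline y$, it follows that
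$$
\int_{y_*}^c\Theta\ \ge\ \sum_m\mu_m\Theta(\underline y_m)\ \ge\ a\sum_m\mu_m(\mathcal A\underline y)_m .
$$
We have $(\mathcal A\underline y)_m=c-\sum_j\mu_j\zeta(m-j)$, where $\zeta(i)$ is the fraction of integers $k\in[-k_0,k_0]$ with $k\ge-i$. Moreover, $\zeta(i)+\zeta(-i)\le1+1/n_0$. Symmetrizing the double sum and using $c-y_*\le2$ gives
$$
\sum_m\mu_m(\mathcal A\underline y)_m\ge\frac{c^2-y_*^2}2-\frac{c-y_*}{n_0}.
$$
Combining the last two displays,
$$
\Big(\epsilon_1+\frac a{n_0}\Big)(c-y_*)\ \ge\ \int_{y_*}^c\varphi+\beta\,\frac{c^3-y_*^3}3\ \ge\ \frac{\beta c^2}4(c-y_*).
$$
The last step uses $c^2+cy_*+y_*^2\ge3c^2/4$ and the fact that a primitive of $\varphi$ is maximal at $\pm c$. This contradicts (10), so all $y_m\ge c$.

If the minimum is below $\rho-\epsilon$, then at a minimizing site (9) gives $\ell(y_m)\ge ay_m+by_m^2-\epsilon_1$. By (C1), this is impossible on $[c,\rho-\epsilon]$ once $\epsilon_1$ is small. The same argument at a maximizing site excludes values above $\rho+\epsilon$. ∎

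We can now close the loop.

**Theorem 3.** Let (C1)–(C3) hold with $\nu=1$ on a compact set $I$. There is a hypernetwork in $\mathcal H_1$ on which $x^+$ is inevitable for every $\pi\in I$.

*Proof.* Fix the core, the detector and $k_0$ as above. Number the agents of the detector $j=1,\dots,n_D$. For a small $\eta>0$, take $L=\lceil\eta^{-n_D-2}\rceil$.

The inputs of the detector are the core variables. The input $v$ of the amplifier is the output of the detector. The input $u$ of the core is the mean of the $L$ amplifier variables. With these substitutions, define
$$
\begin{aligned}
P&=P_C+\sum_{j=1}^{n_D}\eta^jy_j\sum_{i,k}\lambda^j_{ik}y_i+\eta^{n_D+1}P_A,\\
R&=R_C+\sum_{j=1}^{n_D}\eta^jy_j\sum_{i,k}\lambda^j_{ik}y_k^2+\eta^{n_D+1}R_A .
\end{aligned}
$$
These polynomials are homogeneous of degrees two and three and have nonnegative coefficients. The graph of $P$ is connected, because each core chain is linked to every amplifier agent and each detector agent is linked to an input or an earlier agent.

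The terms defining the nominal equation of agent $i$ contribute the same amount $d_i^0$ to $\partial_iP(\mathbf 1)$ and $\partial_iR(\mathbf 1)$. The contributions of the other terms are as follows.

| Agent | $d_i^0$ | Other terms |
|---|---|---|
| core | positive, independent of $\eta$ | $O(\eta)$ |
| detector agent $j$ | $\eta^j$ | $O(\eta^{j+1})$ |
| amplifier | $\eta^{n_D+1}$ | $O(1/L)=O(\eta^{n_D+2})$ |

The second row uses the fact that the number of terms of $P_A$ containing $v$ is bounded independently of $L$.

For each $i$, raise the smaller of its two row sums to the larger by adding a multiple of $y_i^2$ to $P$ or of $y_i^3$ to $R$. The result is a template with $(d_i-d_i^0)/d_i=O(\eta)$, uniformly in $i$.

On $[-1,1]^n$, each partial derivative of a monomial is bounded in modulus by its value at $\mathbf 1$. Hence every equilibrium satisfies the nominal equation of agent $i$ within $2\pi(d_i-d_i^0)/d_i=O(\eta)$. Moreover, $|y_i|\le\psi(\max I)$, so the core block of $\nabla^2E$ equals $\nabla^2E_C+O(\eta)$.

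Take $\eta$ small and consider any equilibrium, for any $\pi\in I$. If all core variables are within $\epsilon$ of one nonpositive number, then Lemma 4(i) shows that the equilibrium is linearly unstable.

Otherwise, Lemma 5(i) gives $|v-\rho|\le\epsilon$. By Lemma 6, all amplifier variables are positive and $|u-\rho|\le\epsilon$. By Lemma 4(ii), all core variables are at least $\epsilon$. By Lemma 5(ii), all detector variables are positive. The equilibrium thus lies in the positive orthant, and it equals $x^+$ by Lemma 1. Lemma 3 completes the proof. ∎

### D. The exact interval for the hyperbolic tangent

For $\psi=\tanh$ we show that (C3) follows from (C2) (Lemma 7), and then solve the remaining conditions (Theorem 4). Here $\ell(y)=\sum_{k\ge0}y^{2k+1}/(2k+1)$. Comparing coefficients gives
$$
|(\ell(y)/y)'|\le|y|\,\ell'(y).\tag{11}
$$

**Lemma 7.** Let $\psi=\tanh$ and $a>1$. If $\ell'(r)<a+2br$, then (C3) holds.

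*Proof.* The hypothesis says that $f'(r)>-1$. Suppose that $(q,p)$ violates (C3). Then $q<r<p$ and $\varphi(q)>\varphi(r)$, so concavity gives $\varphi'<0$ on $[r,c]$. Thus $f$ maps $[r,p]$ onto $[q,r]$, and $(f\circ f)'(r)<1$.

Replace $p$ by the smallest fixed point of $f\circ f$ in $(r,p]$, and $q$ by $f(p)$. Then $(f\circ f)'(p)\ge1$, that is,
$$
X:=\varphi'(p)\varphi'(q)-4b^2pq\ge0 .
$$
We show that $X<0$. Put
$$
t=\ell(p)-\ell(q),\qquad\sigma=\frac{p+q}2,\qquad\Lambda=\frac t{p-q},\qquad\chi=\frac{\sinh t}t>1.
$$
Subtracting the two equations in (C3) gives $\Lambda=a+2b\sigma$. Eliminating $a$ from them and using (11) gives
$$
b(p^3-q^3)=pq\Big(\frac{\ell(p)}p-\frac{\ell(q)}q\Big)\le p^2qt,
$$
so $b(p^2+pq+q^2)\le p^2q\Lambda$. We draw two consequences. Substituting $\Lambda=a+b(p+q)$ and using $p<1$ gives $b\le aq\le a\sigma$. Also, $(p+q)(p^2+pq+q^2)\ge(2+2\sqrt2)p^2q\ge\frac92p^2q$. Hence
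$$
\Lambda\le a(1+2\sigma^2),\qquad b\le\tfrac49\sigma\Lambda.\tag{12}
$$

The identity $p-q=\sinh t/(\cosh\ell(p)\cosh\ell(q))$ yields
$$
\ell'(p)\ell'(q)=\chi^2\Lambda^2,\qquad\ell'(p)-\ell'(q)=2\chi\Lambda\sigma\sinh t.
$$
Power series give $t^2/2\le3(\chi-1)\le\cosh t-1\le\frac12\sinh^2t$. By concavity of the square root,
$$
\ell'(p)+\ell'(q)=2\chi\Lambda\sqrt{1+\sigma^2\sinh^2t}\ge2\chi\Lambda\big(1+3\sigma^2(\chi-1)\big).
$$
Since $4b^2pq=(\Lambda-a)^2-b^2t^2/\Lambda^2$, we obtain
$$
\begin{aligned}
\frac X{\Lambda(\chi-1)}&\le(\chi+1)\Lambda-2a-6a\chi\sigma^2+\frac{6b^2}{\Lambda^3}\\
&\le a\big[(\chi-1)(1-4\sigma^2)-2\sigma^2\big]+\tfrac{32}{27}\sigma^2 ,
\end{aligned}
$$
where the second line uses (12) and $\Lambda>1$. Finally, $\tanh t\le p\le2\sigma$, so
$$
(\chi-1)(1-4\sigma^2)\le\frac{\chi-1}{\cosh^2t}\le\frac{\tanh^2t}6\le\frac23\sigma^2.
$$
Therefore $X/(\Lambda(\chi-1))\le(-\frac43a+\frac{32}{27})\sigma^2<0$. ∎

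Define
$$
S_\nu(r)=\frac{r\ell'(r)-\ell(r)}{r\,\big(r\ell'(r)+\nu\ell(r)\big)},\qquad0<r<1.
$$

**Theorem 4.** Let $\psi=\tanh$ and $\nu\in\{1,2\}$. The function $S_\nu$ is an increasing bijection of $(0,1)$. Put $\Pi_\nu=\infty$ if $\alpha\ge1$, and otherwise
$$
\Pi_\nu=\frac{(1+\alpha)\operatorname{artanh}r_\nu}{r_\nu(1-\alpha r_\nu)},\qquad r_\nu=S_\nu^{-1}(\alpha).
$$

(i) Some hypernetwork in $\mathcal H_\nu$ has an inevitable decision at effort $\pi$ if and only if $\pi_1<\pi<\Pi_\nu$.

(ii) For each compact subset of $(\pi_1,\Pi_\nu)$, a single hypernetwork in $\mathcal H_\nu$ makes $x^+$ inevitable throughout that subset.

(iii) If $\pi\ge\Pi_\nu$, both $x^+$ and $x^-$ are asymptotically stable on every hypernetwork in $\mathcal H_\nu$.

*Proof.* We have
$$
S_\nu(r)=r\,\frac{\sum_{k\ge0}\frac{2k+2}{2k+3}r^{2k}}{\sum_{k\ge0}\big(1+\frac\nu{2k+1}\big)r^{2k}}.
$$
The coefficients of the upper series increase to $1$, and those of the lower series decrease to $1$. After multiplication by $1-r^2$, the upper series is therefore an increasing function of $r$ and the lower one is decreasing. Both tend to $1$ as $r\to1$. This proves the first claim.

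The function $\ell(y)/y-by$ is convex on $(0,1)$, starts at $1$ and tends to $\infty$. So (C1) is equivalent to $a>1$.

By (3), $a=\ell(r)/(r(1-\alpha r))$. This increases from $1$ to $\infty$ as $r$ runs over $(0,\min\{1,1/\alpha\})$. Substituting it into (C2) gives $S_\nu(r)<\alpha$, that is, $\pi<\Pi_\nu$. Lemma 7 then supplies (C3). Items (i)–(iii) follow from Theorems 1–3 and Lemma 1. ∎

**Remark 1.** No single hypernetwork works on all of $(\pi_1,\Pi_\nu)$. As $\pi\downarrow\pi_1$, the matrix $J$ of Theorem 1 tends to $W-D$. Its only eigenvalue near zero is real and has a positive left eigenvector. That eigenvalue is negative, because $J\mathbf 1=(a-2br-\ell'(r))D\mathbf 1<0$. Thus $x^-$ is stable just above $\pi_1$, although Theorem 4 shows that this range can be arbitrarily short.

**Remark 2.** Lemma 3 of [6], stated there without proof, asserts that all nontrivial equilibria are stable for $\pi_1<\pi<\pi_2$. Here $\pi_2$ is $1+\alpha$ divided by the second largest eigenvalue of $D^{-1}W$. We do not use that statement, and it needs further hypotheses. In the four-agent hypernetwork with $\psi=\tanh$, $\alpha=2$ and $\kappa=2/5$, we have $(\pi_1,\pi_2)=(3,15)$. At $\pi=6$, equation (3) gives $1/5<r<1/4$, and the second eigenvalue in (5) is positive.

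## V. Examples

Let $\psi=\tanh$. The table compares the bistability interval $(\pi_1^\ast,\pi_1)$ of [6] with the thresholds of Theorem 4. The second row has the value of $\alpha$ used in the example of [6].

| $\alpha$ | $\pi_1^\ast$ | $\pi_1$ | $\Pi_1$ (fully symmetric) | $\Pi_2$ (general) |
|---|---|---|---|---|
| $1/2$ | $\approx1.32$ | $1.5$ | $\approx3.90$ | $\approx4.65$ |
| $1$ | $\approx1.44$ | $2$ | $\infty$ | $\infty$ |

As $\alpha\to0$, we have $r_\nu\sim\frac32(1+\nu)\alpha$, and
$$
\pi_1-\pi_1^\ast\sim\tfrac34\alpha^2,\qquad\Pi_1-\pi_1\sim6\alpha^2,\qquad\Pi_2-\pi_1\sim\tfrac{45}4\alpha^2 .
$$
For weak 2-interactions, the interval in which a decision can be inevitable is thus asymptotically eight times as long as the bistability interval in the fully symmetric case, and fifteen times as long in general.

### A. Two weakly linked communities

The hypernetworks of Theorem 3 are very large and have weights on many scales. When $\alpha\ge6$, a simple fully symmetric example is available. Consider the template
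$$
P=\tfrac{1-\kappa}2(y_1^2+y_2^2)+\kappa y_1y_2,\qquad R=\tfrac16(y_1^2+y_2^2)(y_1+y_2).
$$
At $\kappa=0$, an equilibrium with $y_1\ne y_2$ satisfies
$$
\frac{\ell(y_1)-\ell(y_2)}{y_1-y_2}=a+\frac b3(y_1+y_2),\qquad
\frac{y_1\ell(y_2)-y_2\ell(y_1)}{y_1-y_2}=\frac b6(y_1^2+y_2^2).
$$
By (11), the second quotient is at most $|y_1y_2|$ times the first. By Lemma 1 we may assume $y_2\le0$. With $p=|y_1|$, $q=|y_2|$ and $\alpha\ge6$, this gives $p^2+q^2\le pq\,(1+2(p-q))$. Equivalently,
$$
(p-q-pq)^2+pq(1-pq)\le0,
$$
which forces $p=q=0$. Hence the only equilibria are $0$ and $x^\pm$.

The origin is a source. At $x^-$, the second derivative of $E$ along $(1,1)$ is positive, and along $(1,-1)$ it equals $2(\ell'(r)-\ell(r)/r-br/3)$. The latter is negative, because $\ell'(r)-\ell(r)/r\le r^2/(1-r^2)$, $r<1/6$ and $b>6$.

As in Lemma 2, these conclusions persist for small $\kappa>0$, uniformly on any compact $I\subset(\pi_1,\infty)$. Lemma 3 then produces two equal communities for which $x^+$ is inevitable on $I$.

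### B. An interpretation in terms of social influence

In (1), two agents with negative opinions jointly exert a positive influence. A subgroup that becomes more negative therefore weakens the negative opinion of its partners. Small disagreements within a negative consensus can grow in this way until part of the community changes side and converts the rest. Theorem 4 identifies the efforts at which some interaction structure lets this happen from almost every initial condition.

## VI. Conclusion

Under proportional influence and identical real-analytic nonlinearities, we have characterized the efforts at which cooperative 2-interactions can make one decision inevitable. For the hyperbolic tangent, the guarantee of bistability on every hypernetwork ends at $\pi_1$. It returns at an explicit threshold when $\alpha<1$ and never returns when $\alpha\ge1$.

These results concern the extreme case over all hypernetworks, and they give no bound on the time needed to reach the decision. Open directions include the least number of agents needed in the fully symmetric case, the effect of a prescribed spectral gap, and interactions among more than three agents.
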